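\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\K}{\mathcal K}
\newcommand{\Vmin}{V_{\min}}
\newcommand{\Fout}{F^{\mathrm{out}}}
\newcommand{\bv}{\mathbf v}
\newcommand{\bfr}{\mathbf f}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}

\title{Limits on gradient variances in locally scrambled\\ quantum tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the decay of gradients in quantum matrix product states (qMPS), tree tensor networks (qTTN) and the multiscale entanglement renormalization ansatz (qMERA) can be reduced by changing the entangling gates or the wiring.
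We consider $N$-qubit circuits of arbitrary fixed two-qubit gates, with an independent single-qubit $2$-design on every wire.
For every such circuit and every parameter, the gradient variances of $X_1,\ldots,X_N$ sum to at most one, so that the variance at the worst site is $O(1/N)$.
A qMPS of partial swaps attains this order, whereas the best qTTN gives $N^{-\log_2(12/5)}/3$.
More generally, for $N=2^n$ and depth $D\geq n$, the best worst-site variance of the first parameter is $N^{-1-\Theta(1/\log(3D/n))}$ up to a constant factor.
By this measure every such circuit of logarithmic depth, including qMERA, is polynomially worse than the best qMPS.
With four-qubit gates the $1/N$ limit can be broken.
\end{abstract}

\section{Introduction}

A variational quantum algorithm adjusts the angles of a circuit to minimize an expectation value, and it learns in which direction to move from finitely many measurements.
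Small gradients are therefore expensive.
In deep random circuits, and for global observables, they can be exponentially small in the qubit count $N$, which is called a barren plateau~\cite{McClean,Cerezo}.

Circuits modelled on tensor networks offer a way around this problem.
Building on~\cite{ZhaoGao}, Cervero Mart\'in, Plekhanov and Lubasch~\cite{CPL} analysed three of them, all made of CNOT gates and random single-qubit rotations: the quantum matrix product state (qMPS), the quantum tree tensor network (qTTN) and the quantum multiscale entanglement renormalization ansatz (qMERA).
They found that gradient variances fall exponentially with the distance between the observable and the first gate, the canonical centre.
This distance can be of order $N$ in qMPS but is of order $\log N$ in qTTN and qMERA, and so they recommend the latter two.

Here we ask how much of this decay is due to the CNOT gate and the three wirings, and how much is unavoidable.
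We allow arbitrary fixed two-qubit gates in any arrangement, and assume that the random single-qubit gates are $2$-designs.
This takes one more rotation per wire than in~\cite{CPL}.
Our figure of merit is the one bounded from below in~\cite{CPL}: the variance $\Vmin$ of the gradient with respect to the first parameter, at the worst site.

We prove a sum rule that gives $\Vmin\leq 1/(3N)$ at any depth, and construct a qMPS within a factor of two of this limit.
We then show that reaching order $1/N$ requires polynomial depth.
Thus the ranking of the architectures by $\Vmin$ is reversed once the entangling gates are optimized.
Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & Circuits of~\cite{CPL} & Best two-qubit gates, under Assumption~\ref{ass}\\
\hline
qMPS & $\Theta((3/8)^N)$ & between $1/(6N)$ and $1/(3N)$\\
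qTTN & $\frac14N^{-1.415\ldots}$ & exactly $\frac13N^{-1.263\ldots}$\\
qMERA & about $N^{-2.7}$ (numerical) & between $\frac13N^{-1.264}$ and $\frac13N^{-1.025}$\\
Depth $R\log_2N$, $R\geq1$ & & $N^{-1-\Theta(1/\log 3R)}$, up to a constant factor\\
Any circuit & & at most $1/(3N)$
\end{tabular}
\caption{\label{tab}The worst-site variance $\Vmin$ for $N$ a power of two.}
\end{table}

The closest work since~\cite{CPL} treats Haar-random tensors.
Barthel and Miao~\cite{BarthelMiao,MiaoBarthel} compute their decay factors in MPS and in several TTN and MERA geometries; for a qubit MPS of bond dimension two the factor is $2/5$ per site.
Zhang, Liu and Zhang~\cite{ZLZ} give lower bounds for circuits of $2$-design blocks, which again decay exponentially with distance.
Earlier, Napp~\cite{Napp} treated arbitrary arrangements of two-qudit $2$-designs, with general upper bounds aimed at large depth or observables of large weight.
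In all these works the distribution of the entangling gates is prescribed.

For a single gate, our sum rule is the no-cloning inequality of Girling, C\^irstoiu and Jennings~\cite{GCJ}, who also identify partial swaps as extremal.
Their results can be iterated along a tree, and the first part of Theorem~\ref{th:ttn} is essentially such an iteration.
This does not work for circuits with loops, where the two inputs of a gate are correlated.
Our main contributions are the bounds for arbitrary wiring, Theorems~\ref{th:sum} and~\ref{th:norm}, and the resulting trade-off with depth, Theorem~\ref{th:depth}.

Section~\ref{sec:back} fixes the setting, Sec.~\ref{sec:res} states the results and Sec.~\ref{sec:disc} discusses their scope.
The proofs are in the appendices.

\section{Background}
\label{sec:back}

We define the circuits in Sec.~\ref{sec:circ}, recall the known variances in Sec.~\ref{sec:bp} and describe our method in Sec.~\ref{sec:method}.

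\subsection{Variational circuits}
\label{sec:circ}

A \emph{block} on qubits $x,y$ is a unitary $G\,(W_x\otimes W_y)$.
The \emph{entangler} $G$ is a fixed two-qubit unitary, which may differ from block to block.
A \emph{circuit of depth $D$} acts on $|0\rangle^{\otimes N}$, $N\geq2$, with $D$ layers of blocks on disjoint pairs of qubits, followed by one more gate $W$ on every qubit.
Any two qubits may be paired, and qubits may be idle.

Each single-qubit gate $W$ is a product of rotations $R_V(\theta)=\exp(-i\theta V/2)$ with $V=V^\dagger$ and $V^2=I$, the first of which is $R_X$.
Every rotation has its own parameter.
As in~\cite{CPL}, $\partial_{j,1}$ is the derivative with respect to the first parameter on qubit $j$.
The cost function is the expectation value $\ev H$ of $H=\sum_Ph_PP$ in the output state.
Here $P$ runs over the non-identity Pauli strings, and $|P|$ denotes the size of $\supp P$.

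\begin{assumption}\label{ass}
The parameters are random, so that the gates $W$ are independent and each is a unitary $2$-design.
\end{assumption}

Reference~\cite{CPL} uses $W=R_Z(\theta_2)R_X(\theta_1)$ with independent uniform angles in $[-\pi,\pi]$.
We call these \emph{two-angle gates}.
They are not $2$-designs, but become so if we append a uniform rotation about the axis $(1,1,1)/\sqrt3$.
Indeed, in the spin-$l$ representation a uniform rotation averages to a rank-one projector.
The overlap of the vectors belonging to two axes is the Legendre polynomial $P_l$ of the cosine of their angle, and $P_l(1/\sqrt3)P_l(0)=0$ for $l=1,2$.

\subsection{Barren plateaus in quantum tensor networks}
\label{sec:bp}

We call a circuit a \emph{tree} if it is grown from qubit $1$, each block joining a qubit already in use to a fresh one.
The qMPS is the tree with blocks on $(1,2),(2,3),\ldots,(N-1,N)$, in this order.
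For $N=2^n$, the qTTN is the tree in which the number of qubits in use doubles in each of $n$ layers.
The qMERA has additional layers of disentangling blocks, at most one after each qTTN layer, and so has depth at most $2n$.
For any circuit we put
\begin{equation}
\Vmin=\min_{1\leq i\leq N}\Var[\partial_{1,1}\ev{X_i}].
\end{equation}
The following values serve only for comparison.

\begin{theorem}[\cite{CPL}]
With CNOT entanglers and two-angle gates, $\Var[\partial_{1,1}\ev{X_N}]$ equals $\frac14(\frac38)^{N-1}$ for qMPS and $\frac14(\frac38)^n$ for qTTN.
\end{theorem}

\subsection{Second moments}
\label{sec:method}

Under Assumption~\ref{ass}, variances are determined by the averaged squared norms of the partial traces of the state's derivative.
These norms form a function on subsets of qubits, and each block acts linearly on that function.
This description is standard~\cite{HarrowLow,DHB,Napp}; see~\cite{Suzuki} for general fixed entanglers.
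For Haar-random entanglers the coefficients are non-negative and define a random process on subsets.
For a fixed entangler such as CNOT they are not.
We show that a single classical random walker nevertheless dominates the evolution, in analogy with the duality between the voter model and random walks~\cite{HolleyLiggett}.
Appendix~\ref{app:mom} contains the formalism.

\section{Results}
\label{sec:res}

We treat arbitrary circuits in Sec.~\ref{sec:sum}, qMPS in Sec.~\ref{sec:mps}, qTTN in Sec.~\ref{sec:ttn}, qMERA and other shallow circuits in Sec.~\ref{sec:mera}, and larger gates in Sec.~\ref{sec:large}.

\subsection{Arbitrary circuits}
\label{sec:sum}

\begin{theorem}\label{th:sum}
Consider any circuit satisfying Assumption~\ref{ass} and any of its parameters $\theta$.
There is a probability vector $(p_1,\ldots,p_N)$ such that, for every $H$,
\begin{equation}\label{eq:sum}
\Var[\partial_\theta\ev H]\leq\sum_Ph_P^2\Big(\frac23\Big)^{|P|-1}\sum_{i\in\supp P}p_i.
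\end{equation}
In particular,
\begin{equation}\label{eq:sum2}
\sum_{i=1}^N\Var[\partial_\theta\ev{X_i}]\leq1,
\qquad
\Var[\partial_\theta\ev H]\leq\max_i\sum_{P:\,i\in\supp P}h_P^2.
\end{equation}
For $\partial_{1,1}$ the right-hand sides can be divided by $3$, so that $\Vmin\leq1/(3N)$.
\end{theorem}
\begin{proof}
See App.~\ref{app:sum}.
\end{proof}

Each parameter thus has a fixed budget of variance, which the circuit can distribute or lose but cannot enlarge.
For an Ising or Heisenberg model with bounded coefficients on a graph of bounded degree, every gradient variance is $O(1)$, even if the parameter is causally connected to all terms.
For the energy per site it is $O(N^{-2})$.

The proof of Eqs.~\eqref{eq:sum} and~\eqref{eq:sum2} works for any input state.
By conditioning, it also covers entanglers drawn at random independently of the parameters, e.g.\ from the Haar measure.
Some scrambling is necessary: one rotation $R_X(\theta)$ followed by a bare CNOT tree gives $\ev{Z_i}=\cos\theta$ at every site.

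\subsection{Quantum matrix product states}
\label{sec:mps}

We replace CNOT by the partial swap
\begin{equation}
G(\omega)=\sqrt\omega\,I+i\sqrt{1-\omega}\,\mathrm{SWAP},\qquad 0\leq\omega\leq1,
\end{equation}
which was used to dilute a qubit among many others in~\cite{Ziman}.

\begin{theorem}\label{th:mps}
Consider the qMPS whose entangler on $(k,k+1)$ is $G(\omega_k)$, where $\omega_k^{-1}=(1+\nu)(N-k+1)$.
\begin{enumerate}
\item Under Assumption~\ref{ass} and for $\nu=1/3$, $\Vmin\geq1/(6N)$.
\item With two-angle gates and for $\nu=1/2$, $\Vmin\geq1/(12N)$.
\end{enumerate}
In both cases $\Var[\partial_{j,1}\ev{X_i}]\in\Omega(N^{-3})$ for all $j\leq i+1$, i.e.\ throughout the causal cone.
\end{theorem}
\begin{proof}
See App.~\ref{app:tree}.
\end{proof}

The exponential decay in the qMPS of~\cite{CPL} can therefore be removed by changing only the fixed gates.
Each new gate passes on most of the dependence on the first parameter and leaves a share of order $1/N$ behind.

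\subsection{Quantum tree tensor networks}
\label{sec:ttn}

\begin{theorem}\label{th:ttn}
\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{ass}, the maximum of $\Vmin$ over all entanglers in the qTTN on $N=2^n$ qubits is $\frac13(\frac5{12})^n$.
It is attained when every entangler is $G(1/2)$.
\item With two-angle gates and arbitrary entanglers, every tree satisfies $\sum_i\Var[\partial_{1,1}\ev{X_i}]\leq\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
See App.~\ref{app:tree}.
\end{proof}

The second part shows that, for the exact rotations used in~\cite{CPL}, the qMPS of Theorem~\ref{th:mps} is optimal among trees up to a factor of six.

\subsection{Quantum multiscale entanglement renormalization ansatz and other shallow circuits}
\label{sec:mera}

In a qTTN the variance missing from the single sites has gone into correlations between branches.
One might hope that disentanglers, or other loops, can recover it.
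The next theorem limits this recovery for every wiring.

\begin{theorem}\label{th:norm}
Consider a circuit of depth $D$ satisfying Assumption~\ref{ass}, a parameter $\theta$, and non-identity Pauli strings $P_1,\ldots,P_m$ with pairwise disjoint supports.
For every $\eta>0$,
\begin{equation}\label{eq:norm}
\Big(\sum_{j=1}^m\Var[\partial_\theta\ev{P_j}]^{\frac1{1+\eta}}\Big)^{1+\eta}
\leq\frac76\exp\Big[\eta D\Big(\frac{10}{11}\Big)^{1/\eta}\Big].
\end{equation}
For $\partial_{1,1}$ the prefactor $7/6$ can be replaced by $1/3$.
\end{theorem}
\begin{proof}
See App.~\ref{app:depth}.
\end{proof}

This bound has the correct dependence on depth:

\begin{theorem}\label{th:depth}
Let $N=2^n$ and $D=Rn$ with $R\geq1$.
Let $V^*(N,D)$ be the supremum of $\Vmin$ over all circuits of depth at most $D$ satisfying Assumption~\ref{ass}.
Then
\begin{equation}\label{eq:depth}
\frac16\,N^{-1-\frac4{\log_2(3R)}}\leq V^*(N,D)\leq\frac13\,N^{-1-\frac1{15\log_2(3R)}}.
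\end{equation}
In particular, under Assumption~\ref{ass} the qMERA has $\Vmin\leq\frac13N^{-1.025}$ for every choice of entanglers.
\end{theorem}
\begin{proof}
See App.~\ref{app:depth}.
\end{proof}

For $D<n$ some site is not causally connected to the first parameter, and $\Vmin=0$.
By Eq.~\eqref{eq:depth}, circuits with $\Vmin=N^{-1-o(1)}$ exist exactly when $D/\log N\to\infty$, and $\Vmin\in\Omega(1/N)$ requires $D=N^{\Omega(1)}$.
The lower bound for qMERA in Table~\ref{tab} follows from Theorem~\ref{th:ttn} by choosing trivial disentanglers.

Unlike the sum rule, these two theorems need the entanglers to be fixed.
If each entangler of a qTTN is $I$ or SWAP according to a fair coin, then the first qubit is routed to a uniformly random site, and $\Vmin=1/(3N)$.

\subsection{Larger gates}
\label{sec:large}

Reference~\cite{CPL} also proposes networks with larger unitaries, in particular a qTTN of four-qubit gates.
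Whether larger gates can escape the sum rule depends on how their inputs are randomized.

\begin{theorem}\label{th:large}
\leavevmode
\begin{enumerate}
\item Replace qubits by $d$-level systems, with two-qudit entanglers and independent $2$-designs $W$ on $\mathrm U(d)$.
Let $O_i$ be a traceless Hermitian $d\times d$ matrix with $\tr O_i^2=d$, acting on site $i$.
Then $\sum_i\Var[\partial_\theta\ev{O_i}]\leq d/2$ for every circuit and parameter.
\item Keep qubits and Assumption~\ref{ass}, but allow four-qubit entanglers, with a gate $W$ on each input.
For infinitely many $N$ there is a circuit of depth $O(\log N)$ with $\Vmin\geq\frac2{27}N^{-0.985}$.
With $\ell$-qubit entanglers and $N$ a power of $\ell$, one can achieve $\Vmin\geq\frac13N^{-\log_\ell(9/2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See App.~\ref{app:large}.
\end{proof}

The second part works by copying one Pauli component faster than the random rotations disperse it.
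A related competition between broadcasting and scrambling on trees is studied in~\cite{FerteCao}.

\section{Discussion}
\label{sec:disc}

For two-qubit entanglers and single-qubit $2$-designs, polynomial decay at the worst site cannot be avoided, and the optimal exponent is $1$.
A qMPS attains it, and no circuit of logarithmic depth with fixed entanglers does.
Distance from the canonical centre is therefore not in itself an obstruction.
A shallow circuit has to split the dependence on a parameter into comparable parts many times, and each such split loses variance.
A long chain can split off many small parts at a constant total loss.

These statements concern one parameter and individual observables at random initialization.
They are consistent with the absence of barren plateaus for extensive Hamiltonians~\cite{BarthelMiao}.
They also say nothing about expressive power: most entanglers of our qMPS are close to SWAP and create little entanglement.

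Three questions remain open.
The constants $4$ and $1/15$ in Eq.~\eqref{eq:depth} do not match, and we place the optimal qMERA exponent only between $1.025$ and $1.264$.
We do not know whether the sum rule holds for all circuits of three-qubit entanglers.
Finally, for two-angle gates we have proved it only on trees.

\appendix

\section{Second moments}
\label{app:mom}

On two copies of the register, let $S_x$ swap the two copies of qubit $x$, and put
\begin{equation}
Q_x=2S_x-1=\sum_{\sigma\in\{X,Y,Z\}}\sigma_x\otimes\sigma_x,\qquad
S_A=\prod_{x\in A}S_x,\qquad Q_A=\prod_{x\in A}Q_x.
\end{equation}
The $S_A$ form a basis of a commutative real algebra, which we call the swap algebra.
A random Hermitian operator $\Delta$ defines a linear functional on it by $F_\Delta(w)=\E\tr[w\,\Delta^{\otimes2}]$.
If $\Delta_A$ is the partial trace of $\Delta$ over the complement of $A$, then
\begin{equation}\label{eq:pos}
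F_\Delta(S_A)=\E\tr\Delta_A^2\geq0,\qquad
F_\Delta(Q_A)=\sum_{\supp P=A}\E(\tr P\Delta)^2\geq0,
\end{equation}
where $P=I$ for $A=\emptyset$.
Since $2^{|A|}S_A=\sum_{B\subseteq A}Q_B$, we have $F_\Delta(Q_A)\leq2^{|A|}F_\Delta(S_A)$.

Conjugating $\Delta$ by a block $U$ that is independent of it changes $F_\Delta$ to $F_\Delta\circ T$, where $T(w)=\E[U^{\dagger\otimes2}wU^{\otimes2}]$.
This map acts only on the factors of $w$ that belong to the two qubits of the block.

\begin{lemma}\label{lem:block}
For a block on $x,y$ under Assumption~\ref{ass}, $T$ fixes $1$ and $S_xS_y$, and
\begin{align}
T(Q_x)&=aQ_x+bQ_y+\tfrac e3Q_xQ_y,\label{eq:TQ}\\
T(S_x)&=\alpha S_x+\beta S_y+\gamma(1+S_xS_y),\qquad
\alpha=a-\tfrac e3,\quad\beta=b-\tfrac e3,\quad\gamma=\tfrac{2e}3.\label{eq:TS}
\end{align}
The same equations hold with $x$ and $y$ exchanged.
The numbers $a,b,e\geq0$ depend only on the entangler and satisfy
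\begin{equation}\label{eq:abe}
a+b+e=1,\qquad e\leq\tfrac23,\qquad\min(a,b)\leq\tfrac e2.
\end{equation}
\end{lemma}
\begin{proof}
Both $1$ and $S_xS_y$ commute with $U^{\otimes2}$.
For $\sigma,\sigma'\in\{X,Y,Z\}$, a $2$-design satisfies
\begin{equation}\label{eq:twirl}
\E[W^\dagger\sigma W]=0,\qquad
\E[W^\dagger\sigma W\otimes W^\dagger\sigma'W]=\tfrac13\delta_{\sigma\sigma'}Q.
\end{equation}
Expand $G^\dagger\sigma_xG$ in Pauli strings.
Let $a$, $b$ and $e$ be the sums of the squared coefficients of the strings with support $\{x\}$, $\{y\}$ and $\{x,y\}$, respectively, averaged over $\sigma$.
These numbers sum to one, and Eq.~\eqref{eq:twirl} gives Eq.~\eqref{eq:TQ}.
Substituting $Q=2S-1$ gives Eq.~\eqref{eq:TS}.

Single-qubit unitaries before or after $G$ do not change $T$.
Up to such unitaries, every two-qubit gate has the form $\exp[i(c_1XX+c_2YY+c_3ZZ)]$~\cite{KrausCirac}, which is symmetric in $x$ and $y$.
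Put $\xi_j=\sin^22c_j$.
The image of $X_x$ has squared coefficient $(1-\xi_2)(1-\xi_3)$ on $X_x$ and $\xi_2\xi_3$ on $X_y$, and its other terms have weight two.
Together with the cyclic versions this gives
\begin{equation}
a=\frac13\sum_{j<k}(1-\xi_j)(1-\xi_k),\qquad b=\frac13\sum_{j<k}\xi_j\xi_k.
\end{equation}
Thus $e$ is affine in each $\xi_j$, and it equals $0$ or $2/3$ at the vertices of $[0,1]^3$.
Hence $e\leq2/3$.
If $\xi$ is the mean of the $\xi_j$, then $a\leq(1-\xi)^2$ and $b\leq\xi^2$, so that $e\geq2\xi(1-\xi)\geq2\min(a,b)$.
\end{proof}

For a functional $F$ placed between two layers, we write $\Fout$ for the result of passing it through all later blocks.

\begin{lemma}\label{lem:signal}
Let Assumption~\ref{ass} hold and let $\theta$ belong to a gate $W$ on qubit $r$.
Let $\rho$ be the state just before the layer containing $W$.
There is a sum $F$ of functionals of the form $F_\Delta$, placed at that time, such that for all $H$
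\begin{equation}\label{eq:readout}
\E(\partial_\theta\ev H)^2\leq\sum_Ph_P^2\Big(\frac23\Big)^{|P|}\Fout(S_{\supp P}).
\end{equation}
For every $w$ in the swap algebra of the qubits other than $r$, and every set $A$,
\begin{equation}\label{eq:init}
F(w)=0,\qquad F(S_rw)=F_\rho(Q_rw),\qquad F(S_A)\leq\tfrac32.
\end{equation}
For $\partial_{1,1}$, Eq.~\eqref{eq:readout} also holds for a functional $F_\Delta$, placed at the input, whose value at $S_A$ is $\frac12$ if $1\in A$ and $0$ otherwise.
\end{lemma}
\begin{proof}
Put $\Delta^\sigma=-\frac i2[\sigma_r,\rho]$ for $\sigma\in\{X,Y,Z\}$ and $F=\sum_\sigma F_{\Delta^\sigma}$.
Evolve $\Delta^\sigma$ through the rest of the circuit, including $W$, and let $g_\sigma$ be the trace of the result against $H$.
We have $\partial_\theta W=-\frac i2WV'$, where $V'$ is a unitary conjugate of the generator.
The coefficients $n_\sigma$ of $X,Y,Z$ in $V'$ satisfy $\sum_\sigma n_\sigma^2\leq1$.
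Hence, for all parameter values,
\[
(\partial_\theta\ev H)^2=\Big(\sum_\sigma n_\sigma g_\sigma\Big)^2\leq\sum_\sigma g_\sigma^2.
\]
Averaging the final gates with Eq.~\eqref{eq:twirl} gives
$\sum_\sigma\E g_\sigma^2=\sum_Ph_P^2\,3^{-|P|}\Fout(Q_{\supp P})$.
Now $\Fout(Q_A)\leq2^{|A|}\Fout(S_A)$ yields Eq.~\eqref{eq:readout}.
The same estimate produces the factor $(2/3)^{|P|}$ in~\cite{Angrisani}.

If $r\notin A$, then $\Delta^\sigma_A=0$.
If $r\in A$, then
\begin{equation}\label{eq:comm}
\sum_\sigma\tr(\Delta^\sigma_A)^2
=\frac12\sum_\sigma\big[\tr(\sigma_r^2\rho_A^2)-\tr(\sigma_r\rho_A\sigma_r\rho_A)\big]
=2\tr\rho_A^2-\tr\rho_{A\setminus r}^2.
\end{equation}
The last step uses $\rho_A+\sum_\sigma\sigma_r\rho_A\sigma_r=2I_r\otimes\rho_{A\setminus r}$.
The middle expression is at most $3/2$, since $\tr(\sigma_r\rho_A\sigma_r\rho_A)\geq0$.
This proves Eq.~\eqref{eq:init}.

For $\partial_{1,1}$ the derivative of the output state is the evolution of the single operator $\Delta=-\frac12Y\otimes(|0\rangle\langle0|)^{\otimes(N-1)}$, and the same averaging applies.
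\end{proof}

\section{Arbitrary circuits}
\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
Write $t_+=\max(t,0)$.
Every block satisfies
\begin{equation}\label{eq:key}
\alpha_++\beta_++2\gamma\leq1.
\end{equation}
Indeed, if $\alpha\geq0$ or $\beta\geq0$, then $\alpha_++\beta_+\leq a+b-e/3=1-2\gamma$.
If both are negative, then the left-hand side is $4e/3\leq8/9$.

Take $F$ from Lemma~\ref{lem:signal}, and let $C=3/2$, or $C=1/2$ for $\partial_{1,1}$.
We show that after each block there is a probability vector $p$ for which the current functional obeys
\begin{equation}\label{eq:walker}
F(S_A)\leq C\,p(A)\quad\text{for all }A,\qquad p(A):=\sum_{i\in A}p_i.
\end{equation}
Initially this holds with $p_r=1$.
For a block on $x,y$ put $q=\beta_++\gamma$, so that $\alpha_++\gamma\leq1-q$ by Eq.~\eqref{eq:key}.
Define
\[
p'_x=(1-q)p_x+qp_y,\qquad p'_y=qp_x+(1-q)p_y,
\]
and leave the other entries unchanged.
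If $A$ contains both or neither of $x,y$, then neither side of Eq.~\eqref{eq:walker} changes.
Let $A=B\cup\{x\}$ with $x,y\notin B$.
By Eq.~\eqref{eq:pos} we may drop the negative terms of Eq.~\eqref{eq:TS}, and so
\begin{align*}
(F\circ T)(S_A)
&\leq\alpha_+F(S_BS_x)+\beta_+F(S_BS_y)+\gamma F(S_B)+\gamma F(S_BS_xS_y)\\
&\leq C\big[(\alpha_++\beta_++2\gamma)\,p(B)+(\alpha_++\gamma)\,p_x+(\beta_++\gamma)\,p_y\big]
\leq C\,p'(A).
\end{align*}
The case $A=B\cup\{y\}$ is symmetric.
Inserting Eq.~\eqref{eq:walker} into Eq.~\eqref{eq:readout} gives Eq.~\eqref{eq:sum}.
As $p$ does not depend on $H$, Eq.~\eqref{eq:sum2} follows.
\end{proof}

\section{Quantum matrix product states and tree tensor networks}
\label{app:tree}

In a tree the inputs of each entangler are in a product state, so it suffices to follow Bloch vectors.
Let $\br$ be the Bloch vector on a wire and $\bv=\partial_{1,1}\br$.
We call $\mu=\E|\bv|^2$ the \emph{weight} of the wire.
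The first wire has weight $1$: there $\bv$ is a fixed unit vector rotated by the first gate $W$.

A gate $W$ preserves the weight, and after it $\E\bv=0$.
Let $\Gamma=\E\bv\bv^T$ after the gate.
For a $2$-design, $\Gamma=\mu I/3$.
For a two-angle gate, $R_X$ equalizes the second moments of the last two components, and $R_Z$ then makes $\Gamma$ diagonal with $\Gamma_{11}=\Gamma_{22}$.
Hence $\Gamma_{33}\leq\mu/2$ and $\mu/4\leq\Gamma_{11}\leq\mu/2$.
In both cases $\Gamma\preceq\nu\mu I$, with $\nu=1/3$ and $\nu=1/2$, respectively.
If output $i$ has weight $\mu_i$, then
\begin{equation}\label{eq:weight}
\Var[\partial_{1,1}\ev{X_i}]=\frac{\mu_i}3\quad\text{($2$-designs)},\qquad
\frac{\mu_i}4\leq\Var[\partial_{1,1}\ev{X_i}]\leq\frac{\mu_i}2\quad\text{(two-angle gates)}.
\end{equation}
In the same way, a fresh qubit enters its entangler with a unit Bloch vector $\bfr$ that is independent of $\bv$ and satisfies $\E\bfr\bfr^T\preceq\nu I$.

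\begin{proof}[Proof of Theorem~\ref{th:mps}]
The gate $G(\omega)$ maps the Bloch vectors $\br,\bfr$ to
\begin{equation}\label{eq:pswap}
\omega\br+(1-\omega)\bfr\pm\sqrt{\omega(1-\omega)}\,\br\times\bfr,\qquad
(1-\omega)\br+\omega\bfr\mp\sqrt{\omega(1-\omega)}\,\br\times\bfr,
\end{equation}
where the sign plays no role.
The derivatives of these vectors have squared norms
\[
\omega|\bv|^2-\omega(1-\omega)(\bfr\cdot\bv)^2,\qquad
(1-\omega)|\bv|^2-\omega(1-\omega)(\bfr\cdot\bv)^2.
\]
Since $\E(\bfr\cdot\bv)^2\leq\nu\mu$, the outputs have weights at least $(1-\nu)\omega\mu$ and $[1-(1+\nu)\omega]\mu$.
By induction, the weight entering block $k$ is at least $(N-k+1)/N$.
Therefore
\begin{equation}\label{eq:splitter}
\mu_k\geq\frac{1-\nu}{1+\nu}\cdot\frac1N\quad(k<N),\qquad\mu_N\geq\frac1N,
\end{equation}
and Eq.~\eqref{eq:weight} gives both bounds on $\Vmin$.

For $\partial_{j,1}$ with $j\geq2$, we differentiate $\bfr$ instead of $\br$ in block $j-1$.
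The cross product in Eq.~\eqref{eq:pswap} is orthogonal to the other term of the derivative.
Qubit $j-1$ thus receives weight at least $(1-\omega_{j-1})^2\geq(5/8)^2$, and qubit $j$ at least $\omega_{j-1}^2\geq4/(9N^2)$.
The remaining blocks form the same circuit on $N-j+1$ qubits.
By Eq.~\eqref{eq:splitter} they pass at least a fraction $1/(3N)$ of the latter weight to every $i\geq j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ttn}]
1.\ Let $\Delta$ be the derivative of the state, and consider a block on a wire $x$ of weight $\mu$ and a fresh qubit $y$.
Then $F_\Delta(Q_x)=F_\Delta(Q_xQ_y)=\mu$ and $F_\Delta(Q_y)=0$.
By Eq.~\eqref{eq:TQ} the output weights are $(a+e/3)\mu$ and $(b+e/3)\mu$.
Suppose that $b\leq a$, the other case being symmetric.
Equation~\eqref{eq:abe} gives
\[
b+\frac e3=\frac5{12}(2b+e)+\frac16\Big(b-\frac e2\Big)\leq\frac5{12}.
\]
Following the lighter output through all $n$ layers leads to a site of weight at most $(5/12)^n$.
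For $G(1/2)$ we have $a=b=1/4$ and $e=1/2$, so every site has exactly this weight.

2.\ Fix the state of the fresh input of an entangler.
The entangler then defines a channel from one qubit to two.
Let $L_1,L_2$ be the linear parts of the Bloch maps of its two marginals.
For orthonormal $\bu_1,\bu_2$ we claim that
\begin{equation}\label{eq:anti}
|L_1\bu_1|^2+|L_2\bu_2|^2\leq1.
\end{equation}
We use correlation complementarity~\cite{Kurzynski}.
Send half of a singlet through the channel.
Let $O_j$ be the product of the Pauli operator along $\bu_j$ on the other half and the Pauli operator along $L_j\bu_j$ on output $j$, with any direction chosen if $L_j\bu_j=0$.
Then $\ev{O_j}=-|L_j\bu_j|$.
The two operators anticommute and square to $I$, so $\|t_1O_1+t_2O_2\|=1$ for every real unit vector $(t_1,t_2)$.
This proves Eq.~\eqref{eq:anti}.

Let $\lambda_1\geq\lambda_2\geq\lambda_3$ be the eigenvalues of $K=L_1^TL_1+L_2^TL_2$.
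Applying Eq.~\eqref{eq:anti} to the first two eigenvectors, in both orders, gives $\lambda_1+\lambda_2\leq2$.
Since $0\preceq\Gamma\preceq\mu I/2$ and $\tr\Gamma=\mu$, we obtain $\tr(K\Gamma)\leq(\lambda_1+\lambda_2)\mu/2\leq\mu$.
The average of $\tr(K\Gamma)$ over the fresh input is the sum of the two output weights.
Hence $\sum_i\mu_i\leq1$, and Eq.~\eqref{eq:weight} completes the proof.
\end{proof}

\section{Shallow circuits}
\label{app:depth}

The walker of App.~\ref{app:sum} has one hopping probability per block.
We now show that any probability in a certain interval can be used.
We may then choose, separately for each observable, the one that gives the smallest bound.
To obtain the interval we also keep track of products containing the operators $Q_x$.

Let $\kappa=7/4$.
A \emph{word} $w$ is a product of one factor from $\{1,S_x,Q_x\}$ for each qubit $x$, and $\deg w$ is its number of factors $Q$.
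Define the compact convex sets of linear functionals
\begin{align*}
\K&=\{F:\ 0\leq F(w)\leq\kappa^{\deg w}\text{ for all words }w\},\\
\K_x&=\{F:\ F(w)=0\text{ and }0\leq F(S_xw)\leq\kappa^{\deg w}\text{ for all words }w\text{ not involving }x\}.
\end{align*}
Their elements need not be of the form $F_\Delta$.

For a block on $x,y$, let $\pi$ exchange the labels $x$ and $y$.
Let $T_C$ be the map of CNOT, which has $(a,b,e)=(\frac13,0,\frac23)$.
If $b\leq a$, then Lemma~\ref{lem:block} gives the convex combination
\begin{equation}\label{eq:convex}
T=(1-\lambda)\,\mathrm{id}+(\lambda-3b)\,T_C+3b\,T_C\circ\pi,\qquad\lambda=\tfrac32e\in[3b,1].
\end{equation}
If $b>a$, then $T\circ\pi$ has this form with $a$ in place of $b$.

\begin{lemma}\label{lem:inv}
For every block on $x,y$, the map $F\mapsto F\circ T$ preserves $\K$, and it preserves $\K_z$ for $z\notin\{x,y\}$.
\end{lemma}
\begin{proof}
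The second claim follows by applying the first to $w\mapsto F(S_zw)$.
By Eq.~\eqref{eq:convex} it suffices to consider $T_C$.
This map fixes $1$ and $S_xS_y$, and Lemma~\ref{lem:block} gives
\begin{align}
T_C(S_x)&=\tfrac49+\tfrac19S_x-\tfrac29S_y+\tfrac49S_xS_y,\label{eq:CS}\\
T_C(Q_x)&=\tfrac13Q_x+\tfrac29Q_xQ_y,\label{eq:CQ}\\
T_C(Q_xS_y)&=\tfrac43S_xS_y+\tfrac19Q_xS_y+\tfrac19Q_x-\tfrac13,\label{eq:CQS}\\
T_C(Q_xQ_y)&=\tfrac23(Q_x+Q_y)+\tfrac59Q_xQ_y=\tfrac83S_xS_y-\tfrac19Q_xQ_y-\tfrac23,\label{eq:CQQ}
\end{align}
together with the equations in which $x$ and $y$ are exchanged.

Every word is a non-negative combination of the $Q_A$.
By Eqs.~\eqref{eq:CQ} and~\eqref{eq:CQQ}, so is its image, which proves the lower bounds.

For the upper bounds, multiply each equation by a word $w$ on the other qubits, apply $F\in\K$ and drop the negative terms.
In Eq.~\eqref{eq:CQQ} we use the last expression.
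In units of $\kappa^{\deg w}$, the four results are at most
\[
1,\qquad\tfrac13\kappa+\tfrac29\kappa^2\leq\kappa,\qquad
\tfrac43+\tfrac29\kappa=\tfrac{31}{18}\leq\kappa,\qquad\tfrac83\leq\kappa^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hop}
For every block on $x,y$ there are numbers $u,u'\geq0$ with
\begin{equation}\label{eq:gap}
1-u-u'\geq\tfrac1{10}\min(u,u')
\end{equation}
such that $F\circ T\in(1-q)\K_x+q\K_y$ for all $F\in\K_x$ and all $q\in[u',1-u]$.
\end{lemma}
\begin{proof}
We first show that for $T_C$ every $q\in[\frac7{18},\frac8{18}]$ is allowed.
For $w$ in the swap algebra of the qubits other than $x,y$, put
\[
\phi_0=F(S_xw),\qquad\phi_1=F(S_xS_yw),\qquad\phi_Q=F(S_xQ_yw)=2\phi_1-\phi_0.
\]
Define linear functionals $F_1,F_2$ by the following table, whose first row follows from Eq.~\eqref{eq:CS}:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 & w & S_xw & S_yw & S_xS_yw\\
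\hline
F\circ T_C & 0 & \frac19(\phi_0+4\phi_1) & \frac29\phi_Q & \phi_1\\
F_1 & 0 & \frac19(\phi_0+4\phi_1) & 0 & (1-q)\phi_1\\
F_2 & 0 & 0 & \frac29\phi_Q & q\phi_1
\end{array}
\]
Then $F\circ T_C=F_1+F_2$.
Now let $w$ be a word and measure all values in units of $\kappa^{\deg w}$, so that $\phi_0,\phi_1\in[0,1]$ and $\phi_Q\in[0,\kappa]$.
The entries in the row of $F_1$ lie in $[0,1-q]$, because $\frac59\leq1-q$.
Those in the row of $F_2$ lie in $[0,q]$, because $\frac29\kappa=\frac7{18}\leq q$.
The two remaining values are
\begin{align*}
F_1(S_xQ_yw)&=(\tfrac43-2q)\phi_1+\tfrac19\phi_Q\in[0,\tfrac34],\\
F_2(Q_xS_yw)&=(2q-\tfrac49)\phi_1+\tfrac29\phi_0\in[0,2q-\tfrac29].
\end{align*}
Since $\frac34\leq\kappa(1-q)$ and $2q-\frac29\leq\kappa q$, we conclude that $F_1\in(1-q)\K_x$ and $F_2\in q\K_y$.

Composition with $\pi$ exchanges $\K_x$ and $\K_y$.
Thus $T_C\circ\pi$ allows every $q\in[\frac{10}{18},\frac{11}{18}]$, and the identity allows $q=0$.
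If $b\leq a$, then Eq.~\eqref{eq:convex} and convexity show that $T$ allows an interval $[u',1-u]$ of length $\lambda/18$, with
\[
u'=\tfrac7{18}(\lambda-3b)+\tfrac{10}{18}\cdot3b\leq\tfrac{10}{18}\lambda.
\]
This gives Eq.~\eqref{eq:gap}.
If $b>a$, we apply the argument to $T\circ\pi$ and exchange $u$ and $u'$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\eta>0$, $s=1/(1+\eta)$ and $\Lambda=1+\eta s(10/11)^{1/\eta}$.
Let $u,u'\geq0$ satisfy Eq.~\eqref{eq:gap}.
Then $\Lambda\geq u^s+u'^s$, and for all $M,M'\geq0$
\begin{equation}\label{eq:scalar}
\min_{q\in[u',1-u]}\big[(1-q)M+qM'\big]^s\leq u^sM^s+(\Lambda-u^s)M'^s.
\end{equation}
\end{lemma}
\begin{proof}
Let $t=\min(u,u')$.
The larger of $u,u'$ is at most $1-\frac{11}{10}t$, so concavity gives $u^s+u'^s\leq1-\frac{11}{10}st+t^s$.
The right-hand side is largest when $t^{s-1}=11/10$, where it equals $\Lambda$.

Suppose that $M\geq M'$, and take $q=1-u$.
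The increments of a concave function decrease, so
\[
\big[uM+(1-u)M'\big]^s-(uM)^s\leq\big[uM'+(1-u)M'\big]^s-(uM')^s=(1-u^s)M'^s.
\]
This implies Eq.~\eqref{eq:scalar} because $\Lambda\geq1$.

If $M\leq M'$, take $q=u'$.
The same argument gives the bound $u'^sM'^s+(1-u'^s)M^s$.
The right-hand side of Eq.~\eqref{eq:scalar} exceeds it by
\[
(\Lambda-u^s-u'^s)M'^s+(u^s+u'^s-1)M^s\geq(\Lambda-1)M^s\geq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:norm}]
Let $A_j=\supp P_j$, and take $s$ and $\Lambda$ from Lemma~\ref{lem:scalar}.
For $0\leq t\leq D$, let $M_j^t(x)$ be the maximum of $\Fout(S_{A_j})$ over all $F\in\K_x$ placed after layer $t$.
It is non-negative because $0\in\K_x$.
We show by backward induction that
\begin{equation}\label{eq:backward}
\sum_jM_j^t(x)^s\leq\Lambda^{D-t}\qquad\text{for all }x.
\end{equation}
We have $M_j^D(x)=0$ for $x\notin A_j$ and $M_j^D(x)\leq1$ otherwise.
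Since the $A_j$ are disjoint, Eq.~\eqref{eq:backward} holds for $t=D$.

By Lemma~\ref{lem:inv}, the blocks of layer $t$ that do not act on $x$ preserve $\K_x$.
If $x$ is idle, then $M_j^{t-1}(x)\leq M_j^t(x)$.
If $x$ is paired with $y$, then Lemma~\ref{lem:hop} gives
\[
M_j^{t-1}(x)\leq(1-q)M_j^t(x)+qM_j^t(y)\qquad\text{for all }q\in[u',1-u].
\]
Lemma~\ref{lem:scalar} now yields
$M_j^{t-1}(x)^s\leq u^sM_j^t(x)^s+(\Lambda-u^s)M_j^t(y)^s$.
The coefficients are non-negative, sum to $\Lambda$ and do not depend on $j$.
Summing over $j$ completes the induction.

The functional of the input state equals $1$ on every word, so it lies in $\K$.
By Lemma~\ref{lem:inv}, $F_\rho\in\K$ at all times.
Equation~\eqref{eq:init} then shows that the functional $F$ of Lemma~\ref{lem:signal} lies in $\kappa\K_r$.
If it is placed after layer $t$, Eq.~\eqref{eq:readout} gives
\[
\Var[\partial_\theta\ev{P_j}]\leq\tfrac23\kappa M_j^t(r)=\tfrac76M_j^t(r).
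\]
For $\partial_{1,1}$ we have $F\in\frac12\K_1$, and the prefactor becomes $\frac13$.
Equation~\eqref{eq:norm} follows from Eq.~\eqref{eq:backward} and $\Lambda^{D/s}\leq\exp[\eta D(10/11)^{1/\eta}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:depth}]
For the upper bound, apply Theorem~\ref{th:norm} to $X_1,\ldots,X_N$ with $\eta=\log_2(11/10)/\log_2(3R)$.
Then $D(10/11)^{1/\eta}=n/3$, and
\[
N^{1+\eta}\,\Vmin\leq\tfrac13\exp(\eta n/3)\leq\tfrac13N^{\eta/2}.
\]
The claim follows because $\frac12\log_2(11/10)>\frac1{15}$.
For qMERA we take $R=2$ and use $1/(15\log_26)>0.025$.

For the lower bound, we use the qMPS of Theorem~\ref{th:mps} with $\nu=1/3$ as a component.
On $m$ qubits it has depth $m-1$, and by the proof of Eq.~\eqref{eq:splitter} it passes at least a fraction $1/(2m)$ of the weight of its first input to each output.

Let $k=\lfloor\log_2(R+1)\rfloor\geq1$ and $L=\lceil n/k\rceil$, and write $n=k_1+\cdots+k_L$ with $1\leq k_l\leq k$.
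Start from qubit $1$.
In stage $l$, attach a component with $m=2^{k_l}$ to every qubit in use, with fresh qubits as its other inputs.
The result is a tree on $N$ qubits of depth at most $L(2^k-1)\leq nR=D$.
Every output has weight at least $2^{-L}/N$, so $\Vmin\geq\frac16N^{-1-1/k}$.
Finally, $R<2^{k+1}$ implies $\log_2(3R)<k+3\leq4k$.
\end{proof}

\section{Larger gates}
\label{app:large}

\begin{proof}[Proof of Theorem~\ref{th:large}]
1.\ Replace $X,Y,Z$ by a basis of $d^2-1$ traceless Hermitian matrices with $\tr\sigma\sigma'=d\,\delta_{\sigma\sigma'}$.
Then $Q=\sum_\sigma\sigma\otimes\sigma=dS-1$ and $\sum_\sigma\sigma^2=(d^2-1)I$.
Equations~\eqref{eq:twirl} and~\eqref{eq:TQ} hold with $d^2-1$ in place of $3$, for some $a,b,e\geq0$ that sum to one.
With $\varepsilon=e/(d^2-1)$, Eq.~\eqref{eq:TS} holds for
\[
\alpha=a-\varepsilon,\qquad\beta=b-\varepsilon,\qquad\gamma=d\varepsilon.
\]
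Its version with $x$ and $y$ exchanged follows from $T(S_y)=S_xS_yT(S_x)$.

The case $d=2$ is Theorem~\ref{th:sum}, so let $d\geq3$.
If $\alpha\geq0$ or $\beta\geq0$, then $\alpha_++\beta_+\leq a+b-\varepsilon=1-d^2\varepsilon\leq1-2\gamma$.
Otherwise we use $2\gamma\leq2d/(d^2-1)<1$.
Thus Eq.~\eqref{eq:key} holds.

The middle expression in Eq.~\eqref{eq:comm} is now at most $(d^2-1)/2$.
The induction of App.~\ref{app:sum} therefore gives Eq.~\eqref{eq:walker} with $C=(d^2-1)/2$.
As in Lemma~\ref{lem:signal},
\[
\Var[\partial_\theta\ev{O_i}]\leq\frac{\Fout(Q_i)}{d^2-1}\leq\frac{d\,\Fout(S_i)}{d^2-1}\leq\frac d2\,p_i.
\]

2.\ Let the entangler be the product of the controlled-$Z$ gates between one qubit in use and $\ell-1$ fresh qubits.
Denote the incoming Bloch vectors by $\br$ and $\bfr^{(j)}$, and put $\zeta=\prod_jf^{(j)}_3$.
The outgoing vectors are
\[
(\zeta r_1,\zeta r_2,r_3)\qquad\text{and}\qquad(r_3f_1^{(j)},r_3f_2^{(j)},f_3^{(j)}).
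\]
Under Assumption~\ref{ass}, each fresh qubit thus receives a fraction $\frac13\cdot\frac23=\frac29$ of the incoming weight, and the control keeps a fraction $\frac13+\frac23\,3^{1-\ell}$.
In a complete $\ell$-ary tree every output has weight at least $(2/9)^{\log_\ell N}$, which proves the last claim.

For $\ell=4$ the fractions are $\frac{29}{81},\frac29,\frac29,\frac29$, and their sum is $\frac{83}{81}>1$.
For $s=1.016$, the sum of their $s$-th powers is at least $\frac{83}{81}(\frac29)^{0.016}>1$.
Hence no block decreases $\sum_i\mu_i^s$.

Fix $\tau\in(0,1)$ and, as in Tunstall coding~\cite{Tunstall}, keep applying the block to every wire of weight at least $\tau$.
This stops at depth $O(1+\log(1/\tau))$ with all weights in $[\frac29\tau,\tau)$.
The number $N$ of qubits then satisfies $N\tau^s\geq\sum_i\mu_i^s\geq1$.
It follows that $\tau\geq N^{-1/s}\geq N^{-0.985}$, that the depth is $O(\log N)$, and that $N\to\infty$ as $\tau\to0$.
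Equation~\eqref{eq:weight} gives $\Vmin\geq\frac2{27}N^{-0.985}$.
\end{proof}

\end{document}
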